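# Approximate Strong KKT Points and the Topology of Nonsmooth Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

We study a finite dimensional multiobjective problem with locally Lipschitz objectives and constraints, without any constraint qualification. The approximate strong Karush-Kuhn-Tucker (ASKKT for short) condition is known to be necessary for local efficiency. We prove that it is necessary for every change in the Čech cohomology of compact feasible sublevel sets. Nonzero relative cohomology in degree $q$ forces an ASKKT point of order $q$, whose definition uses convex combinations of only $q+1$ limiting subgradients of the Lagrangian. This number is optimal. We derive mountain pass and minimax theorems in which all objective multipliers are at least one. If the feasible set is compact and connected, and every ASKKT point of order one is efficient, then the efficient set is connected. Finally, we show that segments between two limiting subgradients can replace the convex hull in Clarke's inverse function theorem.

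**Keywords:** Multiobjective programming, approximate optimality conditions, limiting subdifferential, deformation theorem, mountain pass, efficient set.

**2020 Mathematics Subject Classification:** 90C29, 90C46, 49J52, 49J35, 58E05.

## 1. Introduction

The Karush-Kuhn-Tucker (KKT for short) condition has two roles in nonlinear optimization. It is necessary for optimality, and it locates the levels at which the feasible sublevel sets change their topology. Both roles depend on a constraint qualification (CQ for short). With several objectives there is a further difficulty, because a KKT multiplier may ignore some of them. The strong KKT (SKKT for short) condition requires all objective multipliers to be positive, but it can fail at an efficient solution even when there are no constraints.

For the first role, approximate conditions remove these difficulties. Andreani et al. [2] showed that the approximate KKT (AKKT for short) condition holds at local minimizers without a CQ. Andreani et al. [3] identified the cone-continuity property (CCP for short) as the weakest assumption under which it implies the KKT condition for every objective. Giorgi et al. [15] and Tuyen et al. [26] treated smooth and nonsmooth multiobjective problems, and Mehlitz [21] treated general nonsmooth constraints. Feng and Li [14] introduced the ASKKT condition, in which each objective multiplier is at least one. Golestani [16] proved that it holds, with limiting subdifferentials, at every local efficient solution of a locally Lipschitz problem. That theorem is our starting point.

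The second role has been studied with other tools. Guddat et al. [17] proved a deformation theorem for smooth programs under the Mangasarian-Fromovitz CQ. Chang [8] developed minimax theory for Lipschitz functions with the Clarke subdifferential, which in finite dimensions is the convex hull of the limiting one. Smale [25] and Wan [27] initiated Morse theory for several objectives. Degiovanni et al. [10] and Bednarczuk et al. [5] obtained critical point and mountain pass theorems for vector functions. These vector theories use weak notions of criticality, which allow objective multipliers to vanish. The function $-|x|$ shows that the limiting subdifferential alone cannot serve here: its sublevel sets merge at the origin, where its subgradients are $-1$ and $1$.

In this paper we show that the ASKKT condition also plays the second role, and we determine how much convexification it needs. We call a point ASKKT *of order $q$* if approximate stationarity holds with convex combinations of at most $q+1$ limiting subgradients. Our main result, Theorem 3.5, contains the following statement.

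> Let $Y\subset X$ be compact feasible sublevel sets of a locally Lipschitz multiobjective problem. If $X\setminus Y$ contains no ASKKT point of order $q$, then $\check H^j(X,Y)=0$ for all $j\le q$.

No CQ or nondegeneracy is assumed, and the number $q+1$ cannot be lowered. The underlying deformation lemma gives the theorem of [16] when $q=0$. When $q=1$, we obtain a mountain pass theorem which refines the finite dimensional coercive case of [8], even for one objective and no constraints. We also obtain a connectedness criterion for efficient sets which, unlike those of Naccache [23] and Benoist [6], involves no convexity or quasiconvexity. A last consequence is a strict improvement of Clarke's inverse function theorem [9].

Two further lines of work are close to ours. At a nondegenerate critical point of a minimum of smooth functions with $k$ active pieces, the attached cell has dimension at least $k-1$; see Jongen and Pallaschke [18], and Bauer and Edelsbrunner [4] for unions of balls. This suggests the number $q+1$, although such normal forms are unavailable for general Lipschitz functions. Also, limits with unbounded multipliers occur in the microsupport estimates of Kashiwara and Schapira [19, Chapter VI], which are closely related to the smooth scalar case of our theorem.

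The paper is arranged as follows. Section 2 collects the analytic and topological tools. Section 3 contains the deformation lemma, the main theorem and its sharpness. Section 4 gives the consequences.

## 2. Notations and preliminaries

For vectors, $x\leqq y$ means $x_i\le y_i$ for all $i$, and $x<y$ means $x_i<y_i$ for all $i$. We write $a_+=\max\{a,0\}$. The closed Euclidean ball with center $x$ and radius $\rho$ is $B_\rho(x)$. The oscillation of a continuous function $\varphi$ on a compact set $C$ is $\operatorname{osc}_C\varphi=\max_C\varphi-\min_C\varphi$. A *polyhedron* is the underlying space of a finite simplicial complex in a Euclidean space.

The limiting subdifferential is denoted by $\partial$. We use the following properties; see [22, 24].

**Proposition 2.1.** *Let $\varphi,\psi:\mathbb R^\ell\to\mathbb R$ and $F:\mathbb R^\ell\to\mathbb R^{\ell'}$ be locally Lipschitz.*

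1. *The set $\partial\varphi(x)$ is nonempty and compact, and the norms of its elements are bounded by any Lipschitz constant of $\varphi$ near $x$. The map $\partial\varphi$ has closed graph.*
2. *We have $\partial(\varphi+\psi)(x)\subset\partial\varphi(x)+\partial\psi(x)$, and $\partial(t\varphi)(x)=t\,\partial\varphi(x)$ for $t\ge0$.*
3. *If $\psi$ is $C^1$ and $x$ is a local minimizer of $\varphi+\psi$, then $-\nabla\psi(x)\in\partial\varphi(x)$.*
4. *If $\Phi$ is $C^1$ near $F(x)$, then $\partial(\Phi\circ F)(x)=\partial\langle w,F\rangle(x)$, where $w=\nabla\Phi(F(x))$.*
5. *If $(x^k,w^k,\xi^k)\to(x,w,\xi)$ and $\xi^k\in\partial\langle w^k,F\rangle(x^k)$, then $\xi\in\partial\langle w,F\rangle(x)$.*

The last two statements follow from the first two. Indeed, $\Phi\circ F-\langle w,F\rangle$ has arbitrarily small Lipschitz constants on small neighbourhoods of $x$, and the Lipschitz constants of $\langle w^k-w,F\rangle$ near $x$ tend to zero.

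**Definition 2.2.** For an integer $q\ge0$, put
$$
\partial_q\varphi(x):=\Big\{\sum_{j=0}^q\theta_j\xi_j:\ \xi_j\in\partial\varphi(x),\ \theta_j\ge0,\ \sum_{j=0}^q\theta_j=1\Big\}.
$$

Thus $\partial_0=\partial$. By Carathéodory's theorem, $\partial_q$ is the Clarke subdifferential for every $q\ge\ell$.

We consider the problem
$$
\text{(MOP)}\qquad \min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g(x)\leqq0,\quad h(x)=0,
$$
where $f:\mathbb R^\ell\to\mathbb R^m$, $g:\mathbb R^\ell\to\mathbb R^n$ and $h:\mathbb R^\ell\to\mathbb R^p$ are locally Lipschitz. Either group of constraints may be absent. The feasible set is $S$, and we put
$$
F=(f,g,h),\qquad \bar f=\sum_{i=1}^m f_i,\qquad \kappa=\max\{0,g_1,\dots,g_n,|h_1|,\dots,|h_p|\}.
$$

A set $A\subset\mathbb R^m$ is a *lower set* if $A-\mathbb R^m_+\subset A$. This includes $\emptyset$ and $\mathbb R^m$. For a closed lower set $A$ and for $u\in\mathbb R^m$, the *feasible sublevel sets* are
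$$
S(A):=\{x\in S: f(x)\in A\},\qquad S(u):=\{x\in S:f(x)\leqq u\}.
$$

**Definition 2.3.** A point $\bar x\in S$ is

1. *efficient* if no $x\in S$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$, and *locally efficient* if no such $x$ exists near $\bar x$;
2. *strictly locally efficient* if it is an isolated point of $S(f(\bar x))$;
3. *weakly efficient* if no $x\in S$ satisfies $f(x)<f(\bar x)$.

The sets of efficient and weakly efficient points are denoted by $E$ and $E_w$.

Without a CQ, any closed set can be a feasible set. We therefore describe topology through neighbourhoods, as in shape theory.

**Definition 2.4.** Let $Y\subset X\subset\mathbb R^\ell$ be compact. The pair $(X,Y)$ is *approximately $q$-connected* if, for all open sets $W\subset U$ with $X\subset U$ and $Y\subset W$, there are open sets $U',W'$ with
$$
X\subset U'\subset U,\qquad Y\subset W'\subset W\cap U',
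$$
and with the following property. Every continuous map $\sigma:P\to U'$ from a polyhedron of dimension at most $q$ is homotopic in $U$ to a map into $W$, by a homotopy that is stationary on $\sigma^{-1}(W')$.

We write $\check H^j$ for Čech cohomology with coefficients in a fixed field. For a compact pair in $\mathbb R^\ell$, it is the direct limit of the singular cohomology of the open neighbourhood pairs [11, VIII.6]. The space $\check H^0(X)$ consists of the locally constant functions on $X$.

**Lemma 2.5.** *Let $(X,Y)$ be approximately $q$-connected.*

1. *We have $\check H^j(X,Y)=0$ for $j\le q$. Hence the restriction $\check H^j(X)\to\check H^j(Y)$ is bijective for $j<q$ and injective for $j=q$.*
2. *If $X$ and $Y$ are semialgebraic, then $(X,Y)$ is $q$-connected. That is, for $j\le q$, every map of a $j$-disc into $X$ which sends the boundary into $Y$ is homotopic, relative to the boundary, to a map into $Y$.*

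**Proof.** (1) Every singular homology class in $H_j(U',W')$ comes from a map $(P,P_0)\to(U',W')$ of a polyhedral pair with $\dim P\le j$. For $j\le q$, Definition 2.4 shows that its image in $H_j(U,W)$ is zero. By duality over a field, the map $H^j(U,W)\to H^j(U',W')$ is zero. Thus the direct limit vanishes. The second assertion follows from the exact sequence of the pair.

(2) The pair can be triangulated [7, Theorem 9.2.1]. Hence there is a retraction $r:U\to X$ from an open set, and $Y$ is a strong deformation retract of a relatively open set $O\subset X$. Apply Definition 2.4 with $W=r^{-1}(O)$, compose the homotopy with $r$, and then deform $O$ onto $Y$. □

## 3. Topological necessary condition

For $x\in\mathbb R^\ell$, let $M(x)$ be the set of $w=(\lambda,\mu,\nu)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^p$ such that, for all $i,j,r$,
$$
\lambda_i\ge1,\qquad \mu_j\ge0,\qquad \mu_jg_j(x)\ge0,\qquad \nu_rh_r(x)\ge0 .
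$$

**Definition 3.1.** A point $\bar x\in S$ is an *ASKKT point of order $q$* if there are sequences such that
$$
x^k\to\bar x,\qquad w^k\in M(x^k),\qquad \xi^k\in\partial_q\langle w^k,F\rangle(x^k),\qquad \xi^k\to0 .
$$
The set of these points is denoted by $\Sigma_q$.

**Remark 3.2.** A diagonal argument shows that $\Sigma_q$ is closed. Moreover,
$$
\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_\ell=\Sigma_{\ell+1}=\cdots,
$$
and all these sets coincide for $C^1$ data.

By the sum rule, each point of $\Sigma_0$ satisfies the ASKKT condition of [16, Definition 3.1]. In particular, $g_j(\bar x)<0$ forces $\mu_j^k=0$ for large $k$. Our definition is slightly more demanding, since it uses the subdifferential of the whole Lagrangian and sign conditions of the kind studied in [1].

The next lemma is the main tool. Away from $\Sigma_q$, it improves a whole $q$-dimensional family of points at a uniform rate, with an arbitrarily small loss in each objective and in feasibility. The penalty function is a parametric form of the one in [14, 16]. The number $q+1$ enters as the number of vertices of a $q$-simplex.

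**Lemma 3.3.** *Let $Z\subset\mathbb R^\ell$ be compact, let $\varepsilon>0$, and suppose that*
$$
\|\xi\|\ge\varepsilon\quad\text{whenever } x\in Z,\ w\in M(x),\ \xi\in\partial_q\langle w,F\rangle(x). \tag{1}
$$
*Let $P$ be a polyhedron of dimension at most $q$. Let $\sigma:P\to\mathbb R^\ell$ and $T:P\to[0,\infty)$ be continuous, with $B_{T(s)}(\sigma(s))\subset Z$ whenever $T(s)>0$.*

*Then for every $\delta>0$ there is a continuous map $H:P\times[0,1]\to\mathbb R^\ell$ such that, for all $(s,t)$, the point $x=H(s,t)$ satisfies*

(a) $\|x-\sigma(s)\|\le tT(s)$;

(b) $f_i(x)\le f_i(\sigma(s))+\delta$ *for all $i$, and* $\kappa(x)\le\kappa(\sigma(s))+\delta$;

(c) $\bar f(x)\le\bar f(\sigma(s))-\frac\varepsilon2\,tT(s)+\delta$.

**Proof.** We may assume that $\delta\le1$ and $T^*:=\max_PT>0$. Let $B$ be a closed ball containing $Z$ and $\sigma(P)$. Let $B^+$ be the concentric ball whose radius is larger by one. Choose $R$ with $R\delta^2>1+\operatorname{osc}_B\bar f$, and for $s\in P$ define
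$$
\begin{aligned}
\varphi_s(x):=\bar f(x)+R\Big[&\sum_i\big(f_i(x)-f_i(\sigma(s))\big)_+^2+\sum_j\big(g_j(x)-\kappa(\sigma(s))\big)_+^2\\
&+\sum_r\big(|h_r(x)|-\kappa(\sigma(s))\big)_+^2\Big].
\end{aligned}
$$
These functions have a common Lipschitz constant $L>0$ on $B^+$, and $\varphi_s(\sigma(s))=\bar f(\sigma(s))$.

It suffices to construct $H$ satisfying (a) and
$$
\varphi_s(H(s,t))\le\varphi_s(\sigma(s))-\tfrac\varepsilon2\,tT(s)+\delta. \tag{2}
$$
Indeed, (2) implies (c). By (a) we have $H(s,t)\in B$, so (2) also shows that the square bracket is smaller than $\delta^2$ at $H(s,t)$. This gives (b).

By Proposition 2.1(4), $\partial\varphi_s(x)=\partial\langle w,F\rangle(x)$, where $w=w(s,x)$ has the components
$$
\begin{aligned}
\lambda_i&=1+2R\big(f_i(x)-f_i(\sigma(s))\big)_+,\\
\mu_j&=2R\big(g_j(x)-\kappa(\sigma(s))\big)_+,\\
\nu_r&=2R\operatorname{sgn}(h_r(x))\big(|h_r(x)|-\kappa(\sigma(s))\big)_+ .
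\end{aligned}
$$
Since $\kappa\ge0$, the map $(s,x)\mapsto w(s,x)$ is continuous and $w(s,x)\in M(x)$.

*Step 1: any $q+1$ nearby subgradients have a common descent direction.* We claim that there is $\rho\in(0,1)$ with the following property. Suppose that $s\in P$, $x\in Z$, and
$$
\xi_j\in\partial\varphi_{s_j}(z_j),\qquad \|s_j-s\|\le\rho,\qquad \|z_j-x\|\le\rho\qquad(j=0,\dots,q).
$$
Then some unit vector $d$ satisfies $\langle\xi_j,d\rangle\le-3\varepsilon/4$ for all $j$.

For small $\rho$, every convex combination of such vectors $\xi_j$ has norm at least $3\varepsilon/4$. Otherwise, let $\rho\to0$ and pass to convergent subsequences of the points, the subgradients and the weights. Proposition 2.1(5) then gives $s\in P$, $x\in Z$ and an element of $\partial_q\langle w(s,x),F\rangle(x)$ of norm at most $3\varepsilon/4$, contrary to (1).

Now let $\xi^*$ be the point of least norm in $\operatorname{co}\{\xi_0,\dots,\xi_q\}$. Since $\langle\xi_j,\xi^*\rangle\ge\|\xi^*\|^2$, the vector $d=-\xi^*/\|\xi^*\|$ proves the claim.

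*Step 2: a Moreau envelope.* Choose $\tau>0$ with $2\tau L\le\rho/2$ and $\tau L^2\le\delta$. Put
$$
\psi_s(x):=\min_{z\in B^+}\Big\{\varphi_s(z)+\frac{\|x-z\|^2}{2\tau}\Big\}.
$$
This function is continuous in $(s,x)\in P\times\mathbb R^\ell$. For $x\in B$, the Lipschitz property gives
$$
\varphi_s(x)-\delta/2\le\psi_s(x)\le\varphi_s(x). \tag{3}
$$
For such $x$, any minimizer $z$ satisfies $\|x-z\|\le2\tau L\le\rho/2$, so $z$ is interior to $B^+$. Hence $\xi:=(x-z)/\tau$ belongs to $\partial\varphi_s(z)$. Using the same $z$ at $x+\zeta$ and expanding the square, we obtain
$$
\psi_s(x+\zeta)\le\psi_s(x)+\langle\xi,\zeta\rangle+\frac{\|\zeta\|^2}{2\tau}\qquad(\zeta\in\mathbb R^\ell). \tag{4}
$$

*Step 3: construction of the homotopy.* Fix an integer $N$ with $T^*/(2\tau N)\le\varepsilon/4$, and put $\gamma=\delta/(2N)$. Set $H(\cdot,0)=\sigma$. Suppose that $H$ has been defined up to time $k/N<1$ and satisfies (a). Write $\sigma_k=H(\cdot,k/N)$.

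By uniform continuity, we can triangulate $P$ so finely that any two points $s,v$ of one simplex satisfy $\|s-v\|\le\rho$, $\|\sigma_k(s)-\sigma_k(v)\|\le\rho/2$, and
$$
|\psi_s(\sigma_k(s)+\zeta)-\psi_v(\sigma_k(v)+\zeta)|\le\gamma/2\qquad(\|\zeta\|\le T^*). \tag{5}
$$
For each vertex $v$, let $z_v$ and $\xi_v\in\partial\varphi_v(z_v)$ be given by Step 2 at the point $\sigma_k(v)\in B$.

Call a simplex $\Delta$ *active* if it is a face, not necessarily proper, of a simplex containing a point $s$ with $T(s)>0$. For this $s$ we have $\sigma_k(s)\in Z$. Every vertex $v$ of $\Delta$ satisfies $\|v-s\|\le\rho$ and $\|z_v-\sigma_k(s)\|\le\rho$. Since $\Delta$ has at most $q+1$ vertices, Step 1 gives a unit vector $d_\Delta$ such that
$$
\langle\xi_v,d_\Delta\rangle\le-3\varepsilon/4\quad\text{for every vertex } v \text{ of }\Delta .
$$
For the other simplices put $d_\Delta=0$. Let $d:P\to\mathbb R^\ell$ take the value $d_\Delta$ at the barycenter of each $\Delta$ and be affine on each simplex of the barycentric subdivision. Then $d$ is continuous and $\|d\|\le1$. Define
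$$
H(s,k/N+\theta):=\sigma_k(s)+\theta T(s)d(s),\qquad 0\le\theta\le1/N .
$$
Property (a) is preserved.

Let $T(s)>0$. The point $s$ is a convex combination of the barycenters of a chain $\Delta_0\subset\dots\subset\Delta_j$. All these simplices are active, because $s\in\Delta_j$. A vertex $v$ of $\Delta_0$ is a vertex of each of them, and so $\langle\xi_v,d(s)\rangle\le-3\varepsilon/4$. Put $\zeta=\theta T(s)d(s)$. Applying (5), then (4), and then (5) again, we get
$$
\begin{aligned}
\psi_s(\sigma_k(s)+\zeta)
&\le\psi_v(\sigma_k(v))-\tfrac{3\varepsilon}4\theta T(s)+\frac{\theta^2T(s)^2}{2\tau}+\frac\gamma2\\
&\le\psi_s(\sigma_k(s))-\tfrac\varepsilon2\theta T(s)+\gamma .
\end{aligned}
$$
The resulting inequality is trivial when $T(s)=0$. Adding it over at most $N$ steps gives
$$
\psi_s(H(s,t))\le\psi_s(\sigma(s))-\tfrac\varepsilon2\,tT(s)+\delta/2 .
$$
Together with (3), this proves (2). □

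When $P$ is a point, we recover the necessary condition of [16, Theorem 3.4].

**Corollary 3.4.** *Every locally efficient point of* (MOP) *belongs to $\Sigma_0$.*

**Proof.** Let $\bar x\in S\setminus\Sigma_0$. There is $\varepsilon>0$ such that (1) holds with $q=0$ and $Z=B_\rho(\bar x)$ for all small $\rho>0$. Apply Lemma 3.3 to the single point $\bar x$ with $T=\rho$, and let $\delta\to0$. Any cluster point $x$ of the endpoints lies in $S\cap B_\rho(\bar x)$. It satisfies $f(x)\leqq f(\bar x)$ and $\bar f(x)\le\bar f(\bar x)-\varepsilon\rho/2$. Hence $\bar x$ is not locally efficient. □

We can now prove the main result.

**Theorem 3.5.** *Let $A\subset A'$ be closed lower sets in $\mathbb R^m$. Let $X$ be a compact, relatively open subset of $S(A')$, for example $S(A')$ itself when it is compact. Put $Y=X\cap S(A)$. If $X\setminus Y$ contains no ASKKT point of order $q$, then $(X,Y)$ is approximately $q$-connected. In particular,*
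$$
\check H^j(X,Y)=0\qquad\text{for all } j\le q .
$$
*If $X$ and $Y$ are also semialgebraic, then $(X,Y)$ is $q$-connected.*

**Proof.** We may assume that $X\neq\emptyset$. Define
$$
e_A(x):=\kappa(x)+\min\{1,\operatorname{dist}_\infty(f(x),A)\},
$$
where the distance is taken in the maximum norm and equals $+\infty$ if $A=\emptyset$. Define $e_{A'}$ in the same way. These functions are continuous, and their zero sets are $S(A)$ and $S(A')$.

If $y'\leqq y+(\delta,\dots,\delta)$ and $z\in A$, then the componentwise minimum of $y'$ and $z$ belongs to $A$. Its distance from $y'$ is at most $\|y-z\|_\infty+\delta$. Consequently,
$$
\text{a move satisfying Lemma 3.3(b) increases } e_A \text{ and } e_{A'} \text{ by at most } 2\delta. \tag{6}
$$

Let $U$ and $W$ be as in Definition 2.4. Choose a compact neighbourhood $C\subset U$ of $X$ with $C\cap S(A')=X$. Then $C\cap S(A)=Y$, so there is $a>0$ such that
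$$
\{x\in C:e_A(x)\le3a\}\subset W .
$$
The compact set $Z_0:=\{x\in X:e_A(x)\ge a\}$ does not meet $\Sigma_q$. Hence there are $\varepsilon,\rho>0$ such that (1) holds on $Z:=Z_0+B_{2\rho}(0)$. Otherwise, letting $\varepsilon,\rho\to0$ would produce a point of $Z_0\cap\Sigma_q$. After decreasing $\rho$, we also have $X+B_{2\rho}(0)\subset C$.

By compactness, there is $b\in(0,\min\{a,1\})$ such that every $x\in C$ with $e_{A'}(x)\le2b$ satisfies
$$
x\in X+B_\rho(0),\qquad\text{and}\qquad x\in Z_0+B_\rho(0)\ \text{ if } e_A(x)\ge a. \tag{7}
$$
Put
$$
U':=\{x\in\operatorname{int}C:e_{A'}(x)<b\},\qquad W':=\{x\in U':e_A(x)<a\}.
$$
These sets satisfy the inclusions of Definition 2.4. Choose an integer $N$ with $N\varepsilon\rho/2>1+\operatorname{osc}_C\bar f$, and let $\delta=b/(2N)$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,a]$ and equal to $1$ on $[2a,\infty)$.

Let $\sigma_0:P\to U'$ be continuous, where $\dim P\le q$. We construct maps $\sigma_k:P\to C$, for $k\le N$, such that $e_{A'}\circ\sigma_k\le b+2k\delta$. Given $\sigma_k$ with $k<N$, put
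$$
T_k(s):=\rho\,\chi\big(e_A(\sigma_k(s))\big).
$$
By (7), Lemma 3.3 applies to $\sigma_k$ and $T_k$. The resulting homotopy stays in $X+B_{2\rho}(0)\subset C$. Let $\sigma_{k+1}$ be its final map. By (6), it satisfies the required bound.

Joining these homotopies, we obtain a homotopy in $U$ from $\sigma_0$ to $\sigma_N$. It is stationary on $\sigma_0^{-1}(W')$, because every $T_k$ vanishes there.

Suppose that $e_A(\sigma_N(s))>3a$ for some $s$. By (6), we have $e_A(\sigma_k(s))>3a-b>2a$ for every $k$. Thus $T_k(s)=\rho$ at every stage, and Lemma 3.3(c) yields
$$
\bar f(\sigma_0(s))-\bar f(\sigma_N(s))\ge N\varepsilon\rho/2-N\delta>\operatorname{osc}_C\bar f .
$$
This is impossible. Therefore $\sigma_N(P)\subset W$, and $(X,Y)$ is approximately $q$-connected. The remaining assertions follow from Lemma 2.5. □

The following example shows that the number of subgradients is optimal in every positive degree.

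**Example 3.6.** Let $q\ge1$, and let $v_0,\dots,v_q\in\mathbb R^q$ be the vertices of a regular simplex centered at the origin. Consider
$$
\min\ f(x):=\min_j\langle v_j,x\rangle\quad\text{s.t.}\quad -1-\langle v_j,x\rangle\le0,\quad j=0,\dots,q .
$$
Then $S$ is a $q$-simplex and $S(-1)=E$ is its boundary. Hence $\check H^q(S,S(-1))\ne0$.

Near an interior point of $S$ the constraint multipliers vanish, and $\partial f(x)\subset\{v_0,\dots,v_q\}$. The convex combinations of at most $q$ of these vectors stay away from zero. Thus $S\setminus S(-1)$ contains no ASKKT point of order $q-1$.

**Remark 3.7.** Let $m=1$ and let the data be $C^1$. Each point of $\Sigma_q$ is then an AKKT point, and hence a KKT point if the CCP holds there [3]. So the conclusion of Theorem 3.5 holds for every $q$ if the CCP holds on $X\setminus Y$ and this set contains no KKT point.

Abadie's CQ cannot replace the CCP. Minimize $-x_1$ subject to
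$$
x_1^3-x_2^2\le0,\qquad -1\le x_1\le1,\qquad -2\le x_2\le2 .
$$
At the origin, the tangent and linearized cones both equal $\mathbb R^2$. At the other feasible points with $x_1<1$, the active gradients are linearly independent. No feasible point with $x_1<1$ is a KKT point. Nevertheless, $S$ is connected and $S(-1)$ has two components.

**Remark 3.8.** For nonsmooth data, the passage from approximate to exact strong multipliers needs care. For $f(x)=(x^2,-|x|)$ on $\mathbb R$, the origin is efficient. The cone generated by the limiting subgradients there is $\mathbb R$, so the cone-continuity regularity of [16] holds. However, $0\notin\lambda_1\{0\}+\lambda_2\{-1,1\}$ when $\lambda_2>0$. Thus [16, Theorem 3.11] requires an additional assumption. We do not use that theorem.

## 4. Minimax points and efficient sets

We begin with a mountain pass theorem in which all objective multipliers are at least one and two subgradients suffice.

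**Theorem 4.1.** *Suppose that $S(u)$ is compact for every $u\in\mathbb R^m$. Let $x^0\ne x^1$ be strictly locally efficient points that lie in a common compact connected subset of $S$. Then there is an ASKKT point $x$ of order one such that neither $f(x)\leqq f(x^0)$ nor $f(x)\leqq f(x^1)$.*

**Proof.** Choose $u$ so that $X:=S(u)$ contains the given connected set. Let $A=\{f(x^0),f(x^1)\}-\mathbb R^m_+$. Then
$$
Y:=S(A)=S(f(x^0))\cup S(f(x^1))\subset X .
$$
After interchanging the two points if necessary, either $f(x^0)=f(x^1)$ or $x^0\notin S(f(x^1))$. In both cases $x^0$ is isolated in $Y$.

The indicator function of $\{x^0\}$ is therefore locally constant on $Y$. It has no locally constant extension to $X$, because $x^0$ and $x^1$ lie in one component of $X$. Hence $\check H^1(X,Y)\ne0$, and Theorem 3.5 gives a point of $\Sigma_1$ in $X\setminus Y$. □

**Remark 4.2.** For one objective and no constraints, Proposition 2.1 gives $\Sigma_q=\{x:0\in\partial_qf(x)\}$. Thus a coercive locally Lipschitz function on $\mathbb R^\ell$ with two strict local minimizers has a point, at a higher level than both, where zero lies on a segment between two limiting subgradients.

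Next let $S$ be compact and $0\ne\alpha\in\check H^q(S)$. Consider the set of $u\in\mathbb R^m$ for which the restriction of $\alpha$ to $S(u)$ is nonzero. This set is nonempty and bounded below. It is also closed: if $\alpha$ vanishes on $S(u)$, then, by continuity of Čech cohomology, it vanishes on $S(u+(\delta,\dots,\delta))$ for some $\delta>0$. Hence the set has minimal elements with respect to $\leqq$. We call them the *minimax vectors* of $\alpha$. For $\alpha=1\in\check H^0(S)$, they form the Pareto front $f(E)$.

**Theorem 4.3.** *Let $S$ be compact, and let $c$ be a minimax vector of a nonzero class $\alpha\in\check H^q(S)$. Then there are ASKKT points $x^1,\dots,x^m$ of order $q$, not necessarily distinct, such that*
$$
f(x^i)\leqq c,\qquad f_i(x^i)=c_i\qquad(i=1,\dots,m).
$$

**Proof.** Fix $i$ and $\delta>0$, and let $\mathbf e_i$ be the $i$th unit vector. The class $\alpha$ is nonzero on $S(c)$ and zero on $S(c-\delta\mathbf e_i)$. By exactness, $\check H^q(S(c),S(c-\delta\mathbf e_i))\ne0$. Theorem 3.5 gives $x\in\Sigma_q$ with $f(x)\leqq c$ and $f_i(x)>c_i-\delta$. Let $\delta\to0$ and use the compactness of $\Sigma_q$. □

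The next theorem shows that sufficiency of the ASKKT condition has global consequences for the solution set.

**Theorem 4.4.** *Let $S$ be nonempty and compact, and suppose that every ASKKT point of order $q$ is efficient. Then $E$ is compact and $(S,E)$ is approximately $q$-connected. In particular:*

1. *If $q\ge1$ and $S$ is connected, then $E$ is connected.*
2. *If $q\ge\ell$, then the inclusion $E\subset S$ induces isomorphisms in Čech cohomology in all degrees. If $f,g,h$ are also semialgebraic, then it is a homotopy equivalence.*

*The same statements hold for $E_w$ if every ASKKT point of order $q$ is weakly efficient.*

**Proof.** By Corollary 3.4 and the hypothesis, $E\subset\Sigma_0\subset\Sigma_q\subset E$. Hence $E=\Sigma_q$ is compact, and $A:=f(E)-\mathbb R^m_+$ is a closed lower set. The definition of efficiency gives $S(A)=E$. Apply Theorem 3.5 with $A'=\mathbb R^m$ and $X=S$.

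If $q\ge1$, then $\check H^0(S)\to\check H^0(E)$ is bijective, which proves (1). If $q\ge\ell$, then the hypothesis holds for every order, by Remark 3.2. Lemma 2.5 gives the isomorphisms in (2). For semialgebraic data, $E$ is semialgebraic by the Tarski-Seidenberg theorem. Lemma 2.5(2) and Whitehead's theorem then give the homotopy equivalence.

For the last assertion, use the closed lower set $A:=\mathbb R^m\setminus(f(S)+\operatorname{int}\mathbb R^m_+)$, for which $S(A)=E_w$. □

**Remark 4.5.** Strong multipliers are what allow this theorem to distinguish $E$ from $E_w$. The analogous hypothesis on AKKT points would force $E=E_w$, because weakly efficient points are AKKT points [15, 26]. Already for linear problems these sets can differ, whereas $\Sigma_q=E$.

The case $q=1$ of Example 3.6 has $\Sigma_0=E$, with $S$ connected and $E$ disconnected. Thus order one is needed in (1). The hypothesis for $E$ also forces it to be closed, so the theorem does not contain the results of [6, 23] for nonclosed efficient sets.

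We finish with an application to equations. Clarke's inverse function theorem [9] assumes that every matrix in the generalized Jacobian of $G:\mathbb R^\ell\to\mathbb R^\ell$ at $\bar x$ is nonsingular. Equivalently, $0\notin\partial_\ell\langle\nu,G\rangle(\bar x)$ for all $\nu\neq0$. With $\partial_0$ in place of $\partial_\ell$, this is Mordukhovich's criterion for metric regularity [24, Theorem 9.43], which does not imply injectivity. We show that $\partial_1$ suffices in every dimension. For an earlier use of mountain passes to prove injectivity, see Katriel [20].

**Theorem 4.6.** *Let $G:\mathbb R^\ell\to\mathbb R^\ell$ be locally Lipschitz. Suppose that $0\notin\partial_1\langle\nu,G\rangle(\bar x)$ for every $\nu\ne0$. Then $G$ maps a neighbourhood of $\bar x$ bijectively onto a neighbourhood of $G(\bar x)$, with Lipschitz inverse.*

**Proof.** By Proposition 2.1 and compactness of the unit sphere, there are $\varepsilon,\rho>0$ such that
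$$
\|\xi\|\ge\varepsilon\|\nu\|\quad\text{for } x\in B:=B_\rho(\bar x),\ \nu\in\mathbb R^\ell,\ \xi\in\partial_1\langle\nu,G\rangle(x). \tag{8}
$$
By Mordukhovich's criterion, $G$ is metrically regular around every point of $B$. In particular, it is open on $\operatorname{int}B$. It suffices to prove injectivity near $\bar x$, since metric regularity then makes the local inverse Lipschitz.

Let $L\ge\varepsilon$ be a Lipschitz constant of $G$ on $B$, and put $\eta=\rho/(1+4L/\varepsilon)$. Suppose that some $y$ has distinct preimages $x^0,x^1$ in $\operatorname{int}B_\eta(\bar x)$. By openness, so does every point near $y$. By the area formula [13, Theorem 3.2.3], almost every point has finitely many preimages in $B$. We may therefore assume that $G^{-1}(y)\cap B$ is finite.

Consider the unconstrained problem with the single objective $f=\|G-y\|$. This function is positive on a small sphere about $x^0$ that separates $x^0$ from $x^1$. Hence, for some $a>0$, no path in $B\cap\{f\le2a\}$ joins these two points. By (8) and Proposition 2.1(4), condition (1) holds with $q=1$ on $Z:=B\cap\{f\ge a\}$.

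Let $\sigma_0$ parametrize the segment from $x^0$ to $x^1$, and put $\theta=\varepsilon/(4L)$. Given a path $\sigma_k$, let $\beta_k=\max\,(f\circ\sigma_k-a)_+$. Note that $\beta_0\le L\eta$. As long as $\beta_k>a$, apply Lemma 3.3 with
$$
T_k=(f\circ\sigma_k-a)_+/L,\qquad \delta=\theta\beta_k,
$$
and let $\sigma_{k+1}$ be the final path. The endpoints stay fixed, and (c) gives
$$
\beta_{k+1}\le(1-2\theta)\beta_k+\theta\beta_k=(1-\theta)\beta_k .
$$

The lemma is applicable at every stage. By induction, the balls used at stage $k$ lie within distance
$$
\eta+\sum_{j\le k}\beta_j/L\le\eta+\eta/\theta=\rho
$$
of $\bar x$. By the choice of $T_k$, we have $f\ge a$ on those of positive radius.

After finitely many stages $\beta_k\le a$. Then $\sigma_k$ joins $x^0$ to $x^1$ in $B\cap\{f\le2a\}$, a contradiction. □

The hypothesis of Theorem 4.6 is strictly weaker than Clarke's, as the last example shows. Further inverse function criteria are discussed in [12].

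**Example 4.7.** Identify $\mathbb R^4$ with the quaternions, and let
$$
u(t)=\tfrac1{\sqrt2}(\cos t,\sin t,\cos2t,\sin2t).
$$
This curve of unit quaternions has mean zero and contains no pair of antipodal points. Near the origin define $G(0)=0$ and
$$
G(x)=u\big(\log\log(1/\|x\|)\big)\,x .
$$
For $x\ne0$, the derivative of $G$ differs from left multiplication by $u(\log\log(1/\|x\|))$ by a term of norm $O(1/\log(1/\|x\|))$. Thus $G$ is Lipschitz near zero. Its generalized Jacobian at zero contains the left multiplications by all $u(t)$, and hence the zero matrix.

On the other hand,
$$
\partial\langle\nu,G\rangle(0)=\{\overline{u(t)}\,\nu:t\in\mathbb R\}.
$$
Indeed, these are the limits of the gradients. A Fréchet subgradient at zero would have to equal each of them, as one sees along radii on which $u(\log\log(1/\|x\|))=u(t)$. A convex combination of two points of the curve is a nonzero quaternion. Therefore $0\notin\partial_1\langle\nu,G\rangle(0)$ for every $\nu\ne0$.
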